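# Linear Identities among Higher-Order Singular-Value Derivatives of Real Rectangular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order derivatives of singular values describe how a spectrum responds to noise. We ask whether they obey linear identities whose coefficients do not depend on the matrix. Each such identity is a feature of the noise that the spectrum cannot detect. For real $m\times n$ matrices with $m\le n$, we determine all constant-coefficient differential operators that annihilate every function of $r$ singular values. There are none if $2r\ge m$. Otherwise the $(2r+1)$-th powers of the $(2r+1)$-minors of $\partial/\partial A$, taken in all bases, are such operators. They generate all identities for square matrices, and an explicit criterion covers every rectangular shape. In particular, for $m\ge6$ or $m=n\ge3$, the first identity shared by all functions of one singular value has order nine. We also prove that the $r$-point singular-value statistics of $A+E$, known for every $A$, determine the law of an arbitrary noise matrix $E$ exactly when $r\ge m/2$.

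## 1. Introduction

A matrix subject to noise is often observed only through a few of its singular values, such as its norm or its condition number. Luo, O'Riordan and McDermott (2025) study higher-order singular-value derivatives for this reason, with Itô and Lévy dynamics in mind.

For example, let $E$ be a bounded random matrix and let $F$ be a polynomial spectral functional. Then

$$\mathbb E\,F(A+E)=\sum_{d\ge0}\frac1{d!}\big\langle D^dF(A),\ \mathbb E\,E^{\otimes d}\big\rangle .$$

The $d$-th moment of the noise therefore enters only through its projection onto the span of the tensors $D^dF(A)$. This suggests a question.

> As $A$ and $\varphi$ vary, do the derivatives $D^d\varphi(\sigma_{k_1},\dots,\sigma_{k_r})(A)$ span all symmetric tensors? If not, which linear identities do they satisfy?

For one singular value of a $3\times3$ matrix, we find that they span everything up to order eight. At order nine there is exactly one identity:

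$$\det\Big(\frac{\partial}{\partial A_{ij}}\Big)^{3}\,\varphi(\sigma_k(A))=0 .$$

We answer the question for all $m$, $n$ and $r$.

### 1.1 Perturbation Theory and Invariant Theory

Three lines of work are relevant. **Analytic perturbation theory** computes derivatives at a given matrix (Kato, 1995; Sendov, 2007; Luo et al., 2025), and does not address their span. We use only first-order perturbation theory. In particular, we do not use the general-order formula of Luo et al., which omits terms from order three on. For $A=(1,0)$ and direction $(a,b)$, it gives the cubic coefficient $0$ instead of $-ab^2/2$.

**Fourier analysis of matrix functions** contains the closest analytic result. Nelson (1970) showed that the Fourier transform of $e^{iA}$, as a function of a Hermitian matrix $A$, is supported on rank-one projections; see also Federbush (2000). Heinävaara (2023) computed Fourier transforms of trace functions on Hermitian pencils. A classification of identities requires the transverse multiplicities as well as the support.

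**Invariant theory** supplies the ideals that appear (De Concini, Eisenbud and Procesi, 1980; Raicu and Weyman, 2017) and the Cayley–Capelli identities (Howe and Umeda, 1991; Caracciolo, Sokal and Sportiello, 2013). The zonal expansion of a power sum omits all partitions containing $(2,2,2)$ (Macdonald, 1995, VI.10), and the case $r=1$ of our Theorem 3.1 can be deduced from this. To our knowledge, the classification and the recovery threshold are new.

### 1.2 Schematic Overview

Section 3 produces identities by writing ratios of determinants as Gaussian integrals, a device from the supersymmetry method (Efetov, 1997). Section 4 shows that each singular value detects frequencies of rank two, by examining it near a collision with another singular value. This excludes identities when $m\le2r$. Section 5 reduces the general classification to that case by a scaling limit onto a Schur complement. Sections 6 and 7 specialize to one singular value.

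### 1.3 Contributions

1. **Classification of Identities.** Theorem 5.1 determines all linear identities shared by the functions of $r$ singular values.
2. **Noise Recovery.** Theorem 4.1 shows that statistics of half of the singular values determine the noise, and that fewer do not. It is a spectral analogue of the theorem of Cramér and Wold (1936).
3. **A Single Function.** Theorem 7.1 shows that $\sigma_k^p$ alone has no further identities when $p\notin\mathbb Z$. The same holds for $\sigma_k$ itself when $n-m$ is odd.

## 2. Differential Operators and Conventions

Throughout, $1\le r\le m\le n$. The singular values of $A\in\mathbb R^{m\times n}$ are $\sigma_1\ge\dots\ge\sigma_m$, and $\langle X,A\rangle=\operatorname{tr}X^\top A$.

### 2.1 Polynomials as Operators

Let $\mathcal P$ be the ring of real polynomials in an $m\times n$ matrix $X$. Substituting $\partial/\partial A_{ij}$ for $X_{ij}$ gives an operator $P(\partial)$. We say that $P$ *kills* $F$ if $P(\partial)F=0$. For $P$ homogeneous of degree $d$, this is a linear identity for $D^dF$.

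The Fischer inner product $(P,Q)=P(\partial)Q(0)$ makes multiplication adjoint to differentiation. *Orthogonally invariant* refers to the action of $O(m)\times O(n)$, and *GL-stable* to that of $GL_m\times GL_n$.

**Lemma 2.1 (Classical Facts).**

1. *(Cauchy decomposition.)* There is an orthogonal decomposition $\mathcal P=\bigoplus_\lambda\mathcal P_\lambda$ over partitions with at most $m$ parts. Here $\mathcal P_\lambda$ is the space of matrix coefficients of the Schur functor $S_\lambda(X)$. These spaces are irreducible and pairwise non-isomorphic under $GL_m\times GL_n$, and they are the isotypic components for $GL_m$. Each is spanned by the polynomials $\Delta_\lambda(gXh)$, where $\Delta_\lambda$ is the product of the leading principal minors whose sizes are the column lengths of $\lambda$.
2. *(De Concini et al., 1980.)* The ideal generated by $\mathcal P_\lambda$ is $\bigoplus_{\kappa\supseteq\lambda}\mathcal P_\kappa$.
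3. *(Capelli; see Howe and Umeda, 1991.)* If $m=n$, then $\det(X)\det(\partial)$ acts on $\mathcal P_\lambda$ as the scalar $\prod_i(\lambda_i+m-i)$.
4. *(Gottlieb, 1966; Kantor, 1972.)* Let $i\le\ell\le N-i$. A function on the $i$-subsets of an $N$-set is zero if its sum over the $i$-subsets of each $\ell$-subset is zero.

For $t\ge1$, put

$$\mathfrak a_t=\bigoplus_{\lambda_1>t}\mathcal P_\lambda,\qquad \mathcal Q_t=\bigoplus_{\lambda_1\le t}\mathcal P_\lambda,\qquad \mathcal I_t=\bigoplus_{\lambda_{t+1}>t}\mathcal P_\lambda .$$

The ideal $\mathfrak a_t$ is generated by the powers $(u^\top Xv)^{t+1}$. Thus $\mathcal Q_t=\mathfrak a_t^\perp$ consists of the polynomials killed by $\mathfrak a_t$, which are those of degree at most $t$ on every line with rank-one direction. It follows that $\mathcal Q_s\mathcal Q_t\subseteq\mathcal Q_{s+t}$, and that $\mathcal Q_t$ is spanned by products of $t$ minors, empty minors included.

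The ideal $\mathcal I_t$ is generated by the polynomials

$$\det(U^\top XV)^{t+1},\qquad U\in\mathbb R^{m\times(t+1)},\quad V\in\mathbb R^{n\times(t+1)},$$

which have degree $(t+1)^2$. It is nonzero exactly when $t<m$.

We also use a **limit principle**. Suppose that $P_T$ kills $F_T$, that $P_T\to P$ with bounded degree, and that $F_T\to F$ locally uniformly. Then $P$ kills $F$ as a distribution, and hence wherever $F$ is smooth.

### 2.2 Differentiability Condition

Let $\Omega$ be the open set where $\sigma_1>\dots>\sigma_m>0$. The singular values are analytic there.

**Definition 2.2 (Ideal of Identities).** Let $\mathcal W_r$ be the span of the functions $\prod_{j=1}^r\operatorname{tr}f_j(AA^\top)$ with polynomial $f_j$. Let $\mathcal J_r$ be the set of all $P$ that kill $\mathcal W_r$. It is a homogeneous, orthogonally invariant ideal.

**Lemma 2.3 (Local Identities Are Global).** Fix distinct indices $k_1,\dots,k_r$ and a nonempty open set $O\subseteq\Omega$. Then $P$ kills $\varphi(\sigma_{k_1},\dots,\sigma_{k_r})$ on $O$ for every smooth $\varphi$ if and only if $P\in\mathcal J_r$. For real $p$, the set of polynomials killing $\sigma_k^p$ on $O$ depends on neither $k$ nor $O$.

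*Proof.* Write $x_i=\sigma_i^2$.

**From Traces to Individual Singular Values.** Let $P\in\mathcal J_r$ have degree $d$. Fix $A_0\in O$ and a multi-index $\alpha$. By Hermite interpolation, choose $f_j$ with the same $d$-jet as $(x-x_{k_j}(A_0))^{\alpha_j}$ at $x_{k_j}(A_0)$, and with zero $d$-jet at the other $x_i(A_0)$. Then $\prod_j\operatorname{tr}f_j(AA^\top)$ and $\prod_j(x_{k_j}-x_{k_j}(A_0))^{\alpha_j}$ have the same $d$-jet at $A_0$. Taylor expansion of $\varphi$ in the variables $x_{k_j}$ gives $P(\partial)\varphi=0$ at $A_0$.

**From One Index Set to All.** Write $A=UD(s)V^\top$, with $U,V$ orthogonal and $D(s)$ diagonal. Allow $s\in\mathbb R^m$ to have any order and any signs. Let $y_j$ be the eigenvalue branch of $AA^\top$ through $s_j^2$. Implicit differentiation of the characteristic polynomial gives

$$P(\partial)\,\psi(y_1,\dots,y_r)=\sum_\alpha c_\alpha(U,V,s)\,(\partial^\alpha\psi)(s_1^2,\dots,s_r^2),$$

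where $c_\alpha$ is polynomial in $U,V$ and rational in $s$.

The hypothesis on $O$ makes every $c_\alpha$ vanish on an open set. So $c_\alpha$ vanishes for all $s$ and all $(U,V)$ in one component of $O(m)\times O(n)$. Changing the sign of $s_1$ together with that of the first column of $U$, or of $V$, changes neither $A$ nor the branches. Hence $c_\alpha$ vanishes on every component. Thus $P$ kills the functions of any $r$ singular values on $\Omega$, and each element of $\mathcal W_r$ is a sum of such functions.

The same argument applies to $P(\partial)y_1^{p/2}=|s_1|^p\,c(U,V,s)$. ∎

## 3. Determinantal Identities

**Theorem 3.1 (Powers of Minors).** $\mathcal I_{2r}\subseteq\mathcal J_r$.

*Proof.* Put $t=2r$ and $P(X)=\det(U^\top XV)^{t+1}$.

**Low-Rank Exponentials.** Let $\operatorname{rank}X_0\le t$. The matrix $U^\top X_0V$ is singular. After replacing $U$ by $Ug$ with $g$ invertible, we may assume that its first row is zero. Then $P(X_0+X)$ lies in the ideal generated by the forms of degree $t+1$ in the first row of $U^\top XV$. By polarization, it lies in $\mathfrak a_t$. Therefore

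$$P(\partial)\big[e^{\langle X_0,A\rangle}q(A)\big]=e^{\langle X_0,A\rangle}P(X_0+\partial)q=0\qquad(q\in\mathcal Q_t).\tag{1}$$

**Gaussian Representation.** For independent standard Gaussian vectors $x,y$ and small $z$,

$$\mathbb E\,e^{z\,x^\top Ay}=\det(I-z^2AA^\top)^{-1/2}.$$

Use two independent copies for each $j$. For bounded $A$ and small $\zeta_j>0$, this gives

$$\prod_{j=1}^r\frac{\det(I-w_jAA^\top)}{\det(I-\zeta_jAA^\top)}=\mathbb E\Big[e^{\langle X_0,A\rangle}\prod_{j=1}^r\det(I-w_jAA^\top)\Big],$$

where $X_0$ is a random matrix of rank at most $2r$. By Cauchy–Binet, each numerator is a combination of squares of minors, so their product lies in $\mathcal Q_{2r}$. For small $\zeta_j$ we may differentiate under the expectation. By (1), $P$ kills the left side.

**Extracting Traces.** Apply $\prod_j(-\partial_{w_j})$ at $w=\zeta$. The result is $\prod_j\sum_{a\ge1}\zeta_j^{a-1}\operatorname{tr}(AA^\top)^a$. Omitting a derivative replaces the corresponding factor by $1$. The coefficients of these series span $\mathcal W_r$. ∎

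## 4. Recovery of Noise from Singular Values

The *$r$-point statistics* of a finite signed measure $\eta$ on $\mathbb R^{m\times n}$ are the numbers

$$\int\prod_{j=1}^r\Big(\sum_{i=1}^mf_j\big(\sigma_i(A+E)\big)\Big)\,d\eta(E),$$

for all $A$ and all bounded Borel functions $f_j$. For a noise law, they encode the singular-value correlation measures of $A+E$ up to order $r$. Call $\eta$ *$r$-invisible* if they all vanish.

**Theorem 4.1 (Half of the Singular Values Suffice).**

1. If $\eta$ is $r$-invisible, its Fourier transform vanishes on all matrices of rank at most $2r$.
2. If $\eta$ is $r$-invisible and has moments of all orders, then $\eta_d(X)=\int\langle X,E\rangle^d\,d\eta(E)$ lies in $\mathcal J_r$ for every $d$.
3. If $P\in\mathcal J_r$ and $\psi\in C_c^\infty$, the measure with density $P(-\partial)\psi$ is $r$-invisible.
4. If $2r\ge m$, then $\mathcal J_r=0$, and every probability law is determined by its $r$-point statistics. If $2r<m$, no law with a continuous positive density is determined by them.

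*Proof.* **Localizing at Collisions.** Split the first $\min(m,2r)$ indices into consecutive blocks of size two, with possibly a last block of size one. There are at most $r$ blocks. Let $A_0$ be diagonal, equal to $j$ on block $j$ and zero elsewhere. Let $B$ be block diagonal with symmetric blocks $B_j$. Let $S_j(E)$ be the symmetric part of the $j$-th diagonal block of $E$.

Apply first-order perturbation theory to the Jordan–Wielandt matrix $\begin{pmatrix}0&A_0\\A_0^\top&0\end{pmatrix}$. As $T\to\infty$, the singular values of $TA_0+B+E$ belonging to block $j$ equal $Tj$ plus the eigenvalues of $B_j+S_j(E)$, up to $o(1)$. The remaining singular values stay bounded.

For $z_j>0$, take $f_j(\sigma)=e^{iz_j(\sigma-Tj)}\mathbf 1_{|\sigma-Tj|<T/2}$, and set any unused $f_j$ equal to $1$. Dominated convergence gives

$$\int\prod_j\operatorname{tr}e^{iz_j(B_j+S_j(E))}\,d\eta(E)=0.\tag{2}$$

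**Inverting the Wave Kernel.** On a block of size two, write

$$S_j=\begin{pmatrix}\tau+y_1&y_2\\y_2&\tau-y_1\end{pmatrix},$$

and let $B_j$ be traceless with coordinates $b\in\mathbb R^2$. The corresponding factor in (2) is $2e^{iz\tau}\cos(z|y+b|)$. Poisson's formula for the planar wave equation reads

$$\frac{\sin z|y|}{|y|}=\frac1{2\pi}\int_{|\xi|<z}\frac{e^{i\xi\cdot y}}{\sqrt{z^2-|\xi|^2}}\,d\xi .$$

Differentiating in $z$ shows that $\cos z|y|$ is the Fourier transform of a compactly supported distribution $c_z$. On the open disc $|\xi|<z$, it equals the nowhere-vanishing function $-\frac z{2\pi}(z^2-|\xi|^2)^{-3/2}$.

Given a test function $\theta$ on that disc, choose a Schwartz function $h$ with $\int h(b)e^{i\xi\cdot b}\,db=\theta/c_z$. Then

$$\int h(b)\cos(z|y+b|)\,db=\int\theta(\xi)e^{i\xi\cdot y}\,d\xi .$$

Integrate (2) against such an $h$ in each block of size two. Since the functions $\theta$ are arbitrary and $\hat\eta$ is continuous, $\hat\eta$ vanishes at every block-diagonal matrix with blocks

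$$\frac12\begin{pmatrix}z+\xi_1&\xi_2\\\xi_2&z-\xi_1\end{pmatrix},\qquad|\xi|<z,$$

and any positive entry in a block of size one. These include all diagonal matrices with $\min(m,2r)$ positive entries followed by zeros. Invisibility is preserved by $O(m)\times O(n)$, so Claim 1 follows by continuity.

**Comparing Moments.** Let $F\in\mathcal W_r$ be homogeneous. Truncation and dominated convergence give

$$0=\int F(A+E)\,d\eta(E)=\sum_d\frac1{d!}\,\eta_d(\partial)F(A).$$

The terms have different degrees in $A$, so each vanishes. This is Claim 2.

**Constructing Invisible Measures.** In Claim 3, integration by parts shows that the statistics vanish when each $f_j$ is a polynomial in $\sigma^2$. For fixed $A$, the statistics are integrals of $\prod_jf_j$ against a compactly supported signed measure on $[0,\infty)^r$. That measure is zero by the Weierstrass theorem.

**Producing the Threshold.** Let $2r\ge m$. By Claim 1, every invisible measure is zero, and Claim 3 then forces $\mathcal J_r=0$. If $2r<m$, take $0\ne P\in\mathcal I_{2r}$ and add a small nonzero multiple of $P(-\partial)\psi$, with $\psi\neq0$, to the given density. The result is a different probability density with the same statistics. ∎

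**Remark 4.2.** The factor of two is specific to real matrices. For complex matrices, one pair of complex Gaussian vectors represents $\det(I-\zeta AA^*)^{-1}$. Moreover, $\det(I-wAA^*)$ lies in $\mathcal Q_1$ as a polynomial in $A$ with $\bar A$ fixed. The proof of Theorem 3.1 then applies with $t=r$ and Wirtinger derivatives. So no $r<m$ determines all complex noise laws.

## 5. Classification of All Identities

In this section $t=2r<m$, and $\mathcal V$ is the manifold of matrices of rank exactly $t$.

**Theorem 5.1 (All Linear Identities).**

**Normal Slices.** For $X\in\mathcal V$, let the columns of $U$ and $V$ be orthonormal bases of $\ker X^\top$ and $\ker X$. For $Y\in\mathbb R^{(m-t)\times(n-t)}$, put

$$P_X(Y)=P(X+UYV^\top),\qquad\Gamma(Y)=\det(YY^\top)^r .$$

**Theorem Claim.**

1. $P\in\mathcal J_r$ if and only if $P_X(\partial)\Gamma=0$ for every $X\in\mathcal V$.
2. If $m=n$, then $\mathcal J_r=\mathcal I_{2r}$.
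3. For every $n\ge m$, the ideals $\mathcal J_r$ and $\mathcal I_{2r}$ agree in all degrees up to $m+2r$.

In particular, if $m=n$ or $m\ge4r^2+2r$, the least order of a nonzero identity is $(2r+1)^2$.

Let $\mathcal N$ be the set of polynomials satisfying the condition in Claim 1. The condition does not depend on the bases chosen, and $\mathcal N$ is an orthogonally invariant ideal. We need three lemmas.

### 5.1 Normal Slices and Partitions

**Lemma 5.2 (Slices Detect Partitions).** Let $\mathfrak b$ be a GL-stable ideal of polynomials in $Y$. If $P_X\in\mathfrak b$ for all $X\in\mathcal V$, then $P$ lies in the sum of those $\mathcal P_\lambda$ for which $\mathcal P_{(\lambda_{t+1},\lambda_{t+2},\dots)}\subseteq\mathfrak b$.

*Proof.* **An Intrinsic Local Ideal.** Near $X_0\in\mathcal V$, call an analytic map $Y(X)$ a *reduction* if

$$X=g(X)\operatorname{diag}(I_t,Y(X))\,h(X)$$

with $g,h$ analytic and invertible. Necessarily $Y(X_0)=0$.

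Two reductions satisfy $\operatorname{diag}(I,Y_1)h=g\operatorname{diag}(I,Y_2)$ for some analytic invertible $g,h$. At $X_0$ this forces $h_{12}=0$ and $g_{21}=0$. So $g_{22}$ and $h_{22}$ are invertible nearby, and $Y_1=g_{22}Y_2h_{22}^{-1}$.

Since $\mathfrak b$ is GL-stable, the ideal of analytic germs generated by $\{p(Y(X)):p\in\mathfrak b\}$ is independent of the reduction. Let $\mathcal B$ be the set of polynomials that lie in this ideal at every $X_0\in\mathcal V$. Then $\mathcal B$ is GL-stable, so it is a sum of spaces $\mathcal P_\lambda$.

**Comparing Two Reductions.** Tubular coordinates $X=X'+U(X')YV(X')^\top$, with $X'\in\mathcal V$ and analytic frames, make $Y$ a reduction. The hypothesis writes $P(X)=P_{X'}(Y)$ as a combination of elements of $\mathfrak b$ with coefficients analytic in $X'$. Hence $P\in\mathcal B$.

At $X_0=\operatorname{diag}(I_t,0)$, the Schur complement of the leading block is another reduction. If $\mathcal P_\lambda\subseteq\mathcal B$, restrict $\Delta_\lambda$ to the matrices $\operatorname{diag}(I_t,Y)$. This expresses $\Delta_{(\lambda_{t+1},\dots)}(Y)$ as an analytic combination of elements of $\mathfrak b$. Since $\mathfrak b$ is homogeneous, it contains $\Delta_{(\lambda_{t+1},\dots)}$. ∎

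### 5.2 Derivatives of the Gram Determinant

**Lemma 5.3 (Annihilator of $\Gamma$).** Let $Y$ be $\mu\times\nu$ with $\mu\le\nu$, and let $\mathfrak g$ be the ideal of polynomials killing $\Gamma=\det(YY^\top)^r$. An element $p\in\mathfrak g$ lies in $\mathfrak a_{2r}$ in each of the following cases:

(a) $\mu=\nu$;

(b) $p$ is invariant under right multiplication by $O(\nu)$;

(c) $\deg p\le\mu$.

*Proof.* The ideal $\mathfrak g$ is homogeneous and stable under $GL_\mu\times O(\nu)$. Its complement $\mathfrak g^\perp$ is the space of derivatives of $\Gamma$. Let $\rho$ be the partition with $\mu$ parts equal to $2r$.

**Case (a).** Here $\mathfrak g$ is GL-stable and does not contain $\Gamma\in\mathcal P_\rho$. By Lemma 2.1(2), it contains no $\mathcal P_\lambda$ with $\lambda_1\le2r$.

**Case (b).** The right-invariant polynomials are the polynomials in $YY^\top$. Restriction to matrices $(Y_1\ \ 0)$, with $Y_1$ square, is an isomorphism between the two rings of invariants. It commutes with $GL_\mu$, so it preserves each $\mathcal P_\lambda$. In particular, the invariants in $\mathcal P_\rho$ are the multiples of $\Gamma$.

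By averaging, an invariant $p$ lies in $\mathfrak g$ exactly when $(pq,\Gamma)=0$ for all invariant $q$. This says that no such $pq$ has a component in $\mathcal P_\rho$. That condition is unchanged by restriction, so (a) applies.

Averaging elements of $\mathfrak g$ over $O(\nu)$ now gives a consequence:

$$\text{every right-invariant element of }\mathcal Q_{2r}\text{ lies in }\mathfrak g^\perp.\tag{3}$$

**Case (c) for $r=1$.** Suppose that $\mathfrak g\cap\mathcal P_\lambda\ne0$, where $\lambda$ has column lengths $a\ge b\ge0$ with $a+b\le\mu$. By Lemma 2.1(1), there is a nonzero $\omega\in\Lambda^a\mathbb R^\nu\otimes\Lambda^b\mathbb R^\nu$ such that

$$\sum_{J,J'}\omega_{J,J'}\det Y_{I,J}\det Y_{I',J'}\in\mathfrak g$$

for all row sets $I,I'$ of sizes $a,b$.

Let $L,L'$ be column lists of sizes $\mu-a,\mu-b$. By Laplace expansion, $\mathfrak g$ also contains the same combination of products of the maximal minors on the columns $(J,L)$ and $(J',L')$. Pair it with $\Gamma=\sum_K(\det Y_K)^2$. Polynomials with different column degrees are orthogonal, so

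$$\sum_{J,J'}\omega_{J,J'}\,\langle e_J\wedge e_L,\ e_{J'}\wedge e_{L'}\rangle=0 .$$

Fix $0\le i\le b$ and disjoint column sets $B,B'$ of sizes $a-i,b-i$. Let $N$ be the set of the other $\nu-a-b+2i$ columns. For $D\subseteq N$ of size $\mu-a-b+i$, take $L=(B',D)$ and $L'=(B,D)$. The surviving terms have $J=(B,C)$ and $J'=(B',C)$, and with these orderings they all carry the same sign. Thus

$$\sum_{C\subseteq N\setminus D,\ |C|=i}\omega_{(B,C),(B',C)}=0 .$$

The set $N\setminus D$ is an arbitrary subset of size $\nu-\mu+i$, which lies between $i$ and $|N|-i$. Lemma 2.1(4) gives $\omega=0$, a contradiction.

**Case (c) for General $r$.** Suppose that $\mathfrak g\cap\mathcal P_\lambda\ne0$, with $\lambda_1\le2r$ and $d=|\lambda|\le\mu$. The weight $(1^d)$ occurs in $S_\lambda\mathbb R^\mu$. So this intersection contains a nonzero $p$ that is linear in each of the first $d$ rows.

This $p$ is a combination of products of $2r$ minors whose row sets partition $\{1,\dots,d\}$. Group each product into pairs as $q_1\cdots q_r$, where $q_j\in\mathcal Q_2$ uses a row set $R_j$ and has degree $|R_j|$. By the case $r=1$, applied to the submatrix $Y_{R_j}$ of those rows, $q_j$ is a derivative of $\det(Y_{R_j}Y_{R_j}^\top)$.

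The row sets are disjoint, so $q_1\cdots q_r$ is a derivative of $\prod_j\det(Y_{R_j}Y_{R_j}^\top)$. By (3), it is a derivative of $\Gamma$. Hence $p\in\mathfrak g\cap\mathfrak g^\perp=0$, a contradiction. ∎

### 5.3 Descent to a Schur Complement

**Lemma 5.4 (Extra Identities Descend).** Let $\mathcal K$ be an orthogonally invariant ideal that strictly contains $\mathcal N$. There is a nonzero polynomial $Q_0$ on $t\times(n-m+t)$ matrices with the following property. If $\psi$ is smooth and $\mathcal K$ kills $F=\psi(\sigma_{m-t+1},\dots,\sigma_m)$ on $\Omega$, then $Q_0$ kills $F_0=\psi(\sigma_1,\dots,\sigma_t)$ on the corresponding set of $t\times(n-m+t)$ matrices.

*Proof.* **Lowering the Slice Degree.** Choose $P\in\mathcal K\setminus\mathcal N$ minimizing

$$\delta(P)=\max_{X\in\mathcal V}\deg P_X(\partial)\Gamma .$$

Suppose that $\delta(P)>0$, with the maximum attained at $X$. Some derivative $\partial/\partial Y_{ij}$ lowers this degree by exactly one. Let $U_1,V_1$ be orthonormal bases of the column and row spaces of $X$, and put

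$$Q(Z)=\det\big([U_1,Ue_i]^\top Z\,[V_1,Ve_j]\big).$$

Then $Q_X$ is a nonzero multiple of $Y_{ij}$. Since $Q$ vanishes on $\mathcal V$, none of its slices has a constant term. So $\delta(QP)=\delta(P)-1\ge0$, contradicting minimality. Therefore $P_X(\partial)\Gamma$ is a constant $c_P(X)$ for each $X$, and $c_P$ is not identically zero.

**Passing to Maximal Minors.** Let $\mathcal M$ be the span of the products of $t$ maximal minors. Each slice of a maximal minor is homogeneous of degree $m-t$, and $\deg\Gamma=t(m-t)$. So $W_X(\partial)\Gamma$ is also a constant $c_W(X)$ for $W\in\mathcal M$.

These constants are rational in $X$. To see this, let $\varepsilon_j$ denote the $j$-th elementary symmetric function of the eigenvalues of a matrix. Then

$$c_P(X)=P(X+\partial)\,\big[\varepsilon_{m-t}(UU^\top A\,VV^\top A^\top)\big]^r\Big|_{A=0},$$

$$UU^\top=\sum_{j=0}^t(-1)^j\frac{\varepsilon_{t-j}(XX^\top)}{\varepsilon_t(XX^\top)}(XX^\top)^j,$$

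and similarly for $c_W$ and $VV^\top$.

Multiplying $c_P$ and all $c_W$ by one power of $\varepsilon_t(XX^\top)$ gives restrictions to $\mathcal V$ of polynomials $H$ and $H_W$. Then $HW-H_WP\in\mathcal N$, so $H\mathcal M\subseteq\mathcal K$. Both $\mathcal M$ and $\mathcal K$ are orthogonally invariant, and $H$ is nonzero somewhere on $\mathcal V$. After rotating $H$, we may assume that

$$H_0(X_1)=H(\operatorname{diag}(X_1,0))$$

is a nonzero polynomial in $X_1\in\mathbb R^{t\times(n-m+t)}$.

**Scaling.** Write $A$ in blocks, with $A_4$ square of size $m-t$, and put

$$A=\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix},\qquad A^{[T]}=\begin{pmatrix}A_1&TA_2\\TA_3&T^2A_4\end{pmatrix},\qquad S(A)=A_1-A_2A_4^{-1}A_3 .$$

Block elimination gives

$$A^{[T]}=\big(I+O(1/T)\big)\operatorname{diag}\big(S(A),T^2A_4\big)\big(I+O(1/T)\big).\tag{4}$$

Work near $\operatorname{diag}(B,D)$, where $B$ has distinct positive singular values and $D=\operatorname{diag}(1,\dots,m-t)$. By (4), $A^{[T]}\in\Omega$ for large $T$, and $F(A^{[T]})\to F_0(S(A))$ locally uniformly.

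Let $M$ be the maximal minor on the last $m$ columns. It is homogeneous under this scaling, so $H(X^{[1/T]})M(X)^t$ kills $F(A^{[T]})$. By the limit principle, $H_0(X_1)M(X)^t$ kills $F_0\circ S$.

Translating $A_1$ translates $S(A)$ by the same amount. The chain rule therefore gives a polynomial $R$, independent of $F_0$ and $B$, with

$$\big[M(\partial)^t(F_0\circ S)\big](\operatorname{diag}(B,D))=R(\partial)F_0(B).$$

Hence $Q_0=H_0R$ kills $F_0$.

**Nonvanishing of $R$.** The last display holds for any smooth function in place of $F_0$. Apply it to the $t$-th power of the minor on the last $t$ columns. Its composition with $S$ is $M^t(\det A_4)^{-t}$. Lemma 2.1(3) gives

$$M(\partial)\big[M^a(\det A_4)^b\big]=\prod_{i=0}^{t-1}(a+i)\prod_{i=t}^{m-1}(a+b+i)\;M^{a-1}(\det A_4)^b$$

for integers $a\ge1$ and $b\ge0$. After division by $(\det A_4)^b$, both sides are polynomial in $b$, so the identity also holds for $b=-t$. For $a=t,t-1,\dots,1$, every factor is positive. The result of $t$ applications is thus a positive multiple of $(\det A_4)^{-t}$, and $R\ne0$. ∎

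### 5.4 Proof of Theorem 5.1

**Sufficiency of the Criterion.** Let $P\in\mathcal N$ and $Q\in\mathcal P$. Let $G\in\mathcal N$ be the average of $PQ$ over $O(m)\times O(n)$. Each slice $G_X$ is right-invariant, so it lies in $\mathfrak a_t$ by Lemma 5.3(b). Lemma 5.2 gives $G\in\mathcal I_t$.

Every $F\in\mathcal W_r$ is orthogonally invariant. By Theorem 3.1,

$$(PQ)(\partial)F(0)=G(\partial)F(0)=0 .$$

Since $Q$ is arbitrary, $P$ kills $F$. Thus $\mathcal N\subseteq\mathcal J_r$.

**Necessity of the Criterion.** If this inclusion were strict, we could apply Lemma 5.4 to $\mathcal K=\mathcal J_r$ and all functions of the $r$ smallest singular values. By Lemma 2.3, this would give a nonzero element of $\mathcal J_r$ for matrices with $2r$ rows. That contradicts Theorem 4.1(4), and Claim 1 follows.

**Square Matrices.** Claim 2 follows from Claim 1, Lemma 5.3(a), Lemma 5.2 and Theorem 3.1.

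**Low Degrees.** By Lemma 5.3(c), the slices of any $P\in\mathcal J_r$ lie in the ideal generated by $\mathfrak a_t$ and all forms of degree $m-t+1$. By Lemma 5.2, each partition occurring in $P$ satisfies

$$\lambda_{t+1}>t\qquad\text{or}\qquad\lambda_{t+1}+\dots+\lambda_m>m-t .$$

In the second case $\lambda_{t+1}\ge2$, so $|\lambda|\ge2t+(m-t+1)>m+2r$. This proves Claim 3. ∎

## 6. Special Case ($r=1$): Identities of Order Nine

**Corollary 6.1 (First Hidden Moment).** Let $m\ge3$, and let $d$ be the least degree of a nonzero element of $\mathcal J_1$.

1. Always $\min(9,m+3)\le d\le9$. If $m=n$ or $m\ge6$, then $d=9$.
2. Let $n\ge m+3$. Every product of two minors with disjoint column sets and sizes adding to $m+3$ lies in $\mathcal J_1\setminus\mathcal I_2$. Hence $d=\min(9,m+3)$.
3. Among noise laws with finite moments of all orders, the mean singular-value distributions of $A+E$, for all $A$, determine every mixed moment of order below $d$. They do not determine all moments of order $d$.

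*Proof.* Claim 1 is contained in Theorems 3.1 and 5.1.

**Disjoint Minors.** Let $P$ be such a product, with column sets $J_1,J_2$, and let $X$ have rank two. Choose $|J_i|-2$ orthonormal vectors in $\ker X$ supported on $J_i$. Together these are $m-1$ orthonormal vectors, which we take as the first columns of $V$.

We have $(X+UYV^\top)Ve_l=UYe_l$. Rotating the columns within each $J_i$ therefore shows that every monomial of $P_X$ involves each of the first $m-1$ columns of $Y$. By Cauchy–Binet, a monomial of $\det(YY^\top)$ involves only $m-2$ columns. So $P_X(\partial)\Gamma=0$, and $P\in\mathcal J_1$. Finally, $P\in\mathcal Q_2$, and $\mathcal Q_2\cap\mathcal I_2=0$.

**Moments.** Moments of order below $d$ are determined by Theorem 4.1(2). Now take a nonzero form $P\in\mathcal J_1$ of degree $d$, and $\psi\in C_c^\infty$ with $\int\psi=1$. The invisible density $P(-\partial)\psi$ satisfies

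$$\int P\cdot P(-\partial)\psi=(P,P)>0 .$$

Adding a small multiple of it to a Gaussian density changes a moment of order $d$. ∎

Thus rectangular matrices can have more identities than powers of minors provide, and the degree bound in Theorem 5.1(3) is sharp for $r=1$ and $n\ge m+3$.

## 7. Special Case ($\varphi=\sigma^p$): A Single Function

**Theorem 7.1 (Identities of One Power).** Let $p$ be real, and suppose that neither $p$ nor $p+n-m+1$ is an even integer. Then the polynomials killing $\sigma_k^p$ on a nonempty open subset of $\Omega$ are exactly those in $\mathcal J_1$. In particular, this holds for $\sigma_k$ itself when $n-m$ is odd.

*Proof.* By Lemma 2.3, these polynomials form a homogeneous, orthogonally invariant ideal $\mathcal K\supseteq\mathcal J_1$ that does not depend on $k$.

Put $N=n-m+1$. On $\mathbb R^N\setminus\{0\}$ we have $\Delta|y|^\beta=\beta(\beta+N-2)|y|^{\beta-2}$. The hypothesis therefore gives

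$$\Delta^l|y|^\beta\ne0\qquad(l\ge0,\ \beta\in p+2\mathbb Z).\tag{5}$$

**Reducing to Two Rows.** If $\mathcal K\ne0$, averaging the square of a nonzero form in $\mathcal K$ gives a nonzero invariant form in $\mathcal K$. For $m=1$ this contradicts (5). For $m\ge3$, Theorem 5.1 and Lemma 5.4 show that $\mathcal K\ne\mathcal J_1$ would give a nonzero identity for $\sigma_2^p$ on $2\times(N+1)$ matrices. It remains to prove that $\mathcal K=0$ when $m=2$.

Suppose otherwise. An invariant form is a polynomial in $\operatorname{tr}XX^\top$ and $G=\det XX^\top$. So $\mathcal K$ contains $G^jH$ for some $j\ge0$, where

$$H\equiv(\operatorname{tr}XX^\top)^l\pmod G .$$

Put $f=G(\partial)^j\sigma_2^p$.

**Behavior at a Collision.** We claim that $f\not\equiv0$. This is clear for $j=0$. Otherwise, give the symmetric part of the leading $2\times2$ block of $A$ the coordinates $(\tau,y)$ of Section 4. Then

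$$\epsilon^{-1}\big[\sigma_2\big((I\ \ 0)+\epsilon A\big)^p-1\big]\longrightarrow p(\tau-|y|)\qquad(\epsilon\downarrow0).$$

If $f\equiv0$, the limit principle shows that $G^j$ kills $\tau-|y|$ where $y\ne0$. On functions of $(\tau,y)$, the operator $G(\partial)$ is a nonzero multiple of $(\partial_\tau^2-\Delta_y)^2$. But $\Delta_y^{2j}|y|\ne0$ in the plane, which proves the claim.

**Behavior near Rank One.** The function $f$ is homogeneous and orthogonally invariant. By the proof of Lemma 2.3, it is $\sigma_2^p$ times a rational function of $\sigma_1^2,\sigma_2^2$. Hence

$$f\sim c\,\sigma_1^\alpha\sigma_2^\beta\qquad(\sigma_2/\sigma_1\to0),$$

with $c\ne0$ and $\beta\in p+2\mathbb Z$.

Apply the scaling (4) with $A_4$ a scalar and $A_1\in\mathbb R^{1\times N}$. Where $A_4$ and $S(A)$ are nonzero, we have locally uniformly

$$T^{-2\alpha}f(A^{[T]})\to c\,|A_4|^\alpha|S(A)|^\beta .$$

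Also $H(X^{[1/T]})\to|X_1|^{2l}$. Since $H$ kills $f$, the limit principle gives $\Delta^l|y|^\beta=0$ on $\mathbb R^N\setminus\{0\}$. This contradicts (5). ∎

**Remark 7.2.** The parity condition cannot simply be dropped. For $2\times2$ matrices,

$$2\sigma_1=\big|(A_{11}+A_{22},\,A_{12}-A_{21})\big|+\big|(A_{11}-A_{22},\,A_{12}+A_{21})\big| .$$

So $X_{11}^2-X_{22}^2$ kills $\sigma_1$, although $\mathcal J_1=0$.

## 8. Conclusion

Functions of $r$ singular values of a real $m\times n$ matrix share a nonzero linear differential identity exactly when $2r<m$. This is also exactly when their statistics fail to determine the noise. Theorem 5.1 describes all such identities, by generators for square matrices and by an explicit criterion for every shape.

Three finer questions remain open. We have not found generators of $\mathcal J_r$ for $n>m$. For $r=1$, we have only bounded the least order in the six shapes with $3\le m\le5$ and $n-m\in\{1,2\}$. We have also not classified the additional identities that $\sigma_k$ alone may satisfy when $n-m$ is even.
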